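# Sampling Occupation Measures of Markov Decision Processes by Randomized Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic programming minimizes linear functions over the occupation polytope of a loop-free Markov decision process (MDP). We ask whether it can also sample from the exponential weights distribution on this polytope. We give a randomized form of policy iteration whose stationary law is exactly this distribution. An iteration takes linear time and needs no matrix factorization, Metropolis correction or rounding of the polytope. With $d$ state-action pairs and horizon $L$, the chain mixes from a warm start in $\tilde O(L^2d)$ iterations, whatever the costs and transition probabilities. A uniform sample needs $\tilde O(L^3d^{5/4})$ iterations from scratch. For sparse MDPs of polylogarithmic horizon, the running times are $\tilde O(d^2)$ and $\tilde O(d^{9/4})$. The construction extends the Lidskii volume formula for flow polytopes to stochastic transitions. It also yields a continuous exponential weights algorithm with bandit regret $O(\sqrt{dLT\ln T})$, independent of any visitation probability.

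## 1. Introduction

Consider a loop-free MDP with a known transition kernel, $d$ state-action pairs and episodes of length at most $L$. The occupation measures of its policies form a polytope $K$. A cost function $\theta$ defines the density

$$p_\theta(\mu)\propto e^{-\langle\theta,\mu\rangle},\qquad \mu\in K .$$

Dick et al. (2014) use these densities for online learning with changing costs. Their continuous exponential weights algorithm (CEWA) samples by the Dikin walk of Narayanan & Rakhlin (2010), at a cost of $\tilde O(d^8)$ per episode. Their bandit regret bound is $\tilde O(L\sqrt{dT/\beta})$. Here $\beta$ is the smallest visitation probability of an exploration policy, which can be arbitrarily small.

The Dikin walk treats $K$ as a general polytope. Yet optimization over $K$ is much easier than general linear programming, since one backward pass suffices. We ask whether sampling has a similar shortcut: *can $p_\theta$ be sampled by policy evaluations and separate updates at each state?*

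It can. One *sweep* of our sampler evaluates the current policy with random inflation and sends tokens backwards through the MDP. It then redraws the action probabilities independently at each state. A sweep costs $O(s)$, where $s$ is $d$ plus the number of nonzero transition probabilities. We prove the following bounds.

| Target | Start | Number of sweeps |
|---|---|---|
| uniform | warm | $\tilde O(Ld)$ |
| any $p_\theta$ | warm | $\tilde O(L^2d)$ |
| uniform | from scratch | $\tilde O(L^3d^{5/4})$ |
| any $p_\theta$ | from scratch | $\tilde O(L^3d^{5/4}+L^2d^{3/2})$ |

General samplers have improved considerably since 2014. On polytopes with $O(d)$ facets, Dikin walks take $\tilde O(d^2)$ steps from a warm start (Kannan & Narayanan, 2012; Chen & Kook, 2026), and a log-barrier step costs $\tilde O(d^2)$ (Laddha et al., 2020). Riemannian Hamiltonian Monte Carlo takes $\tilde O(d^{5/3})$ steps, each with a matrix factorization (Lee & Vempala, 2018). After rounding, the ball walk takes $\tilde O(d^2)$ steps of amortized cost $\tilde O(d)$ (Mangoubi & Vishnoi, 2019; Klartag, 2023). Each of these totals is at least cubic, and we know of no earlier subcubic bound for occupation or flow polytopes. All four of our bounds are subcubic when $s=O(d)$ and $L$ is small. For dense kernels or long horizons, general samplers may still be faster.

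Our chain is a data augmentation scheme (Tanner & Wong, 1987). Its closest relatives are proximal samplers (Lee et al., 2021), in particular the general polytope sampler of Gu et al. (2026), whose auxiliary variables are gamma variates attached to the slacks. Trajectories serve as latent variables in planning by inference (Toussaint & Storkey, 2006). What is new here is an augmentation under which $p_\theta$ factors over the states, together with its analysis.

Section 2 describes $K$ in policy coordinates. Section 3 presents the sampler, and Section 4 removes the warm start. Section 5 treats bandit learning. Proofs are in the appendix.

## 2. The Occupation Polytope in Policy Coordinates

### 2.1. Loop-Free MDPs

Let $\mathcal X$ be the state space, $\mathcal A(x)$ the actions at $x$, and $\mathcal U$ the set of $d$ state-action pairs. Episodes start from the distribution $\mu_0$. The kernel $P(\cdot|u)$ may have mass less than one, and the missing mass ends the episode. The transition graph is acyclic, its paths contain at most $L$ states, and every state is reachable. This includes the layered problems of Dick et al. (2014).

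For a source vector $b\ge0$, let

$$K(b)=\Big\{\mu\in[0,\infty)^{\mathcal U}:\ \sum_a\mu(x,a)=b(x)+\sum_u\mu(u)P(x|u)\ \text{ for all }x\Big\},$$

and let $K=K(\mu_0)$. Deterministic transitions give the flow polytopes of acyclic graphs with one sink.

A policy $\pi$ produces state masses $\nu_b^\pi(x)$, which are linear in $b$, and the point $\mu(x,a)=\nu_b^\pi(x)\pi(x,a)$. We write $\nu$ for $\nu^\pi_{\mu_0}$. Positive policies correspond bijectively to points of the relative interior $K^\circ$, and we identify the two.

Put $w(x)=|\mathcal A(x)|-1$. The dimension of $K$ is $n=\sum_xw(x)$, which we assume is positive. Volume is measured in the coordinates left after omitting one action at each state.

We count real arithmetic operations, including elementary functions. Beta, gamma, binomial and Poisson variates take constant expected time (Devroye, 1986). The notation $\tilde O$ hides powers of the logarithms of $d$, $1/\varepsilon$, $2+\|\theta\|_\infty$ and $T$.

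### 2.2. Two Facts about Volume

**Lemma 1.** *In policy coordinates, Lebesgue measure on $K(b)$ is $\prod_x\nu_b^\pi(x)^{w(x)}\,d\pi$.*

A uniform point of $K$ is therefore a posterior sample. The prior is uniform on policies, and the observation is that, for each $x$, $w(x)$ independent episodes all visited $x$.

The next lemma limits how many states can have unusually little mass at once.

**Lemma 2.** *Fix $m\in K$. Let $b(x)=\sum_am(x,a)$ and $\rho(x)=\nu_b^\pi(x)/\nu(x)$. For every $h\ge0$,*

$$\mathbb E_{p_0}\prod_x\big(1+h\rho(x)\big)^{w(x)}=\frac{\operatorname{vol}K(\mu_0+hb)}{\operatorname{vol}K}\le(1+hL)^n .$$

## 3. Randomized Policy Iteration

Replacing $\theta$ by its optimal advantage function changes $\langle\theta,\mu\rangle$ only by a constant. After one backward pass, we may thus assume that $\theta\ge0$ and $\min_K\langle\theta,\mu\rangle=0$. Put $j=3L+1$.

### 3.1. The Sweep

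Given a positive policy $\pi$, compute $\mu$ and $\nu$. Then visit the states in reverse topological order, doing the following at each $x$.

1. Set $Q(x,a)=\theta(x,a)+\sum_{x'}P(x'|x,a)V(x')$ and $c(x)=\sum_a\pi(x,a)Q(x,a)$.
2. If $c(x)=0$, set $V(x)=k(x)=0$. Otherwise call $x$ *active*, and draw
$$\xi\sim\mathrm{Beta}(j,3),\qquad V(x)=c(x)/\xi,\qquad k(x)\sim\mathrm{Poisson}\big(\nu(x)(V(x)-c(x))\big).$$
3. Let $N(x,a)$ count the tokens already sent to $(x,a)$. Add $w(x)+k(x)$ new tokens, for a total of $M(x)=w(x)+k(x)+\sum_aN(x,a)$. Send each token independently to the pair $u$ with probability $\mu(u)P(x|u)/\nu(x)$, or discard it with probability $\mu_0(x)/\nu(x)$.

Finally, independently for each $x$, draw the new action distribution $z$ from the density proportional to

$$\prod_a z_a^{N(x,a)}\cdot\langle Q(x,\cdot),z\rangle^{j}\,\big(V(x)-\langle Q(x,\cdot),z\rangle\big)_+^{k(x)+2}. \tag{1}$$

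The last two factors are omitted at inactive states. To make the chain lazy, each sweep is skipped with probability $1/2$.

The last factor of (1) forces the new policy to improve on the inflated values $V$. When $\theta=0$, no state is active and (1) is a Dirichlet density.

**Theorem 3.** *The sweep is reversible with respect to $p_\theta$. If $\theta=0$, or if each state has at most two actions, it takes $O(s)$ expected time and $O(s)$ memory.*

The restriction to two actions loses little. Replace each state by a balanced binary tree with cost-free internal moves. The new polytope is linearly isomorphic to $K$, the sizes $d$ and $s$ grow by constant factors, and $L$ grows by a factor $O(\ln d)$.

**Corollary 4.** *For $N\in\{0,1,\dots\}^{\mathcal U}$, make $n$ draws from $\mu_0$ and $N(u)$ draws from each $P(\cdot|u)$, all independently. Let $E_N$ be the event that each state $x$ is drawn exactly $w(x)+\sum_aN(x,a)$ times. Then*

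$$n!\operatorname{vol}K=\sum_N\Pr(E_N).$$

For deterministic transitions this is the Lidskii formula of Baldoni & Vergne (2008). With a single initial state as well, it is the Postnikov–Stanley formula, which counts integer flows (see Mészáros & Morales, 2019).

### 3.2. Mixing from a Warm Start

Let $y$ collect the values $V$, the counts $k$, and the number of tokens sent from each state to each destination. Write $q_\mu$ for the density of $y$ given $\mu$, and put $\|v\|_\mu=\max_u|v(u)|/\mu(u)$. The chain moves quickly because $y$ reveals little about $\mu$.

**Lemma 5.** *Let $\mu,\mu'\in K^\circ$ and $\mu_t=\mu+t(\mu'-\mu)$. Then*

$$\mathrm{TV}(q_\mu,q_{\mu'})\le\frac12\int_0^1\sqrt{J(\mu_t)}\,\|\mu'-\mu\|_{\mu_t}\,dt,$$

*where $J(\mu)=100L^2(d+\langle\theta,\mu\rangle)$. If $\theta=0$, one may take $J=Ln$.*

Call a density $\sigma$ *$W$-warm* for $p$ if $\int\sigma^2/p\le W$. Throughout, $0<\varepsilon\le1/2$ and $\Lambda=\ln(W/\varepsilon)$.

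**Theorem 6 (Warm start).** *From a $W$-warm start, the chain is within $\varepsilon$ of $p_\theta$ in total variation after $O(L^2(d+\Lambda)\Lambda)$ sweeps. If $\theta=0$, then $O(Ln\Lambda)$ sweeps suffice.*

The factor $d$ is necessary for this chain. Take $\theta=0$ and two states, where both actions of the first lead to the second, which has $d-2$ actions. An action probability $z$ of the first state follows a beta-binomial chain. A non-lazy step multiplies $\mathbb E[z-\frac12]$ by $(d-3)/(d-1)$.

## 4. Sampling without a Warm Start

Standard annealing keeps $W$ bounded and uses $\tilde O(\sqrt d)$ phases (Kalai & Vempala, 2006). For the uniform distribution, we show that the chain tolerates $W=e^{\sqrt d}$ at almost no extra cost. This reduces the number of phases to about $d^{1/4}$. The reason is that small sets expand faster than large ones.

**Lemma 7.** *Let $\theta=0$. Let $S_1,S_2,S_3$ be a measurable partition of $K^\circ$ with $\mathrm{TV}(q_\mu,q_{\mu'})>1/2$ for all $\mu\in S_1$ and $\mu'\in S_2$. If $p_0(S_1)=e^{-\lambda}\le1/16$, then, for a universal $c_0>0$,*

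$$p_0(S_3)\ge\frac{c_0\,e^{-\lambda}}{\sqrt{L\ln(2d)\,(n/\lambda+\lambda)}} .$$

**Theorem 8 (Weakly warm start).** *If $\theta=0$, then from a $W$-warm start the chain is within $\varepsilon$ of uniform after*

$$O\big(L\ln(2d)\,(n\ln(2\Lambda/\varepsilon)+\Lambda^2)\big)$$

*sweeps.*

To use this, we inject so much source mass at every state that the action distributions become nearly independent. We then withdraw the mass gradually.

**Theorem 9 (Cold start).** *Given only the MDP, a point within $\varepsilon$ of uniform on $K$ can be sampled in expected time $\tilde O(L^3d^{5/4}s)$. For any $\theta$, further expected time $\tilde O(L^2d^{3/2}s)$ gives a point within $\varepsilon$ of $p_\theta$.*

## 5. Exponential Weights under Bandit Information

Let the costs $\ell_1,\dots,\ell_T\in[0,1]^{\mathcal U}$ be fixed in advance. The learner observes only the costs on its own trajectories. Its regret $\mathbf R_T$ is its expected total cost minus $\min_{\mu\in K}\sum_t\langle\ell_t,\mu\rangle$.

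We drop the lower bound on occupation probabilities imposed by Dick et al. (2014), and make two other changes to their CEWA.

First, we list every action twice. Merging the copies maps the new polytope onto $K$, and the fiber over $\mu$ is a box of volume $\prod_u\mu(u)$. Our sampler therefore implements

$$p_t(\mu)\propto\prod_u\mu(u)\cdot\exp\Big(-\eta\sum_{i<t}\langle\hat\ell_i,\mu\rangle\Big). \tag{2}$$

In episode $t$ the learner follows the policy of the current sample $\mu_t$.

Second, we round the importance weights. For each visited pair $u$, round $1/\mu_t(u)$ randomly and without bias to a neighboring power of two, $\omega_t(u)$. Set $\hat\ell_t(u)=\omega_t(u)\ell_t(u)$, and set $\hat\ell_t=0$ on unvisited pairs. The next target depends on the state of the chain, and rounding limits this dependence to $\tilde O(L)$ bits.

**Theorem 10 (CEWA with sweeps).** *Let $T\ge2$ and $\eta=\sqrt{d\ln T/(LT)}\le1$. Draw the first sample by Theorem 9. Then $\tilde O(L^3d)$ sweeps between episodes suffice to ensure*

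$$\mathbf R_T\le5\sqrt{dLT\ln T}+2L .$$

*The expected time per episode is $\tilde O(L^3ds)$.*

This removes the factor $\sqrt{L/\beta}$ from the earlier CEWA bound. Up to a logarithm, it matches the regret of mirror descent (Zimin & Neu, 2013; Dick et al., 2014).

## 6. Conclusions

The structure that makes optimization over occupation measures easy also speeds up sampling. Exponential weights on $K$ is the stationary law of a randomized policy iteration, and the Lidskii formula arises as its normalizing constant at $\theta=0$. We do not know whether $\tilde O(d\operatorname{poly}(L))$ sweeps suffice from a cold start, or whether our powers of $L$ are needed. The polytope of a uniformly ergodic MDP is also left open, since Lemma 1 relies on acyclicity.

## A. Proofs

### A.1. Proofs for Section 2

**Proof of Lemma 1.** Order the states topologically. The coordinates at $x$ are $\nu_b^\pi(x)\pi(x,a)$, and $\nu_b^\pi(x)$ depends only on the policy at earlier states. The Jacobian is therefore block triangular, with diagonal blocks $\nu_b^\pi(x)I_{w(x)}$. ∎

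**Proof of Lemma 2.** The equality follows from Lemma 1 and linearity in the source.

Write $b=\sum_{l=1}^Lb_l$, where $b_l$ is the sub-probability law of the $l$th state under the policy of $m$. By linearity,

$$K(\mu_0+hb)\subset K+h\sum_lK(b_l).$$

Adding the occupation measure of the first $l-1$ steps of that policy maps $K(b_l)$ into $K$. Since $K$ is convex, $K(\mu_0+hb)$ lies in a translate of $(1+hL)K$. ∎

### A.2. Proofs for Section 3

**Proof of Theorem 3.** A state is active exactly when a pair of positive cost can be reached from it. This does not depend on $\pi$. At an active state, the conditional density of $(V,k)$ is a constant times

$$\frac{c^j(V-c)_+^{2}}{V^{j+3}}\cdot\frac{\nu^k(V-c)^ke^{-\nu(V-c)}}{k!}. \tag{3}$$

Up to factors depending only on $y$, the token moves contribute $\prod_u\mu(u)^{N(u)}\prod_x\nu(x)^{-M(x)}$.

Multiply these expressions by $e^{-\langle\theta,\mu\rangle}\prod_x\nu(x)^{w(x)}$ to obtain the joint density of $(\pi,y)$. Since $\mu(x,a)=\nu(x)\pi(x,a)$, the exponent of $\nu(x)$ is

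$$w(x)+k(x)+\sum_aN(x,a)-M(x)=0 .$$

Flow conservation gives

$$\sum_x\nu(x)\big(V(x)-c(x)\big)=\langle\mu_0,V\rangle-\langle\theta,\mu\rangle,$$

so the exponentials combine to $e^{-\langle\mu_0,V\rangle}$. As $Q$ is determined by $y$, the remaining dependence on $\pi$ is the product of the factors (1). A non-lazy sweep thus draws $y$ given $\pi$ and then $\pi$ given $y$. This proves reversibility.

The backward pass takes time $O(s)$, because a multinomial draw is a sequence of binomial draws. Dirichlet draws take total time $O(d)$.

It remains to sample (1) at a state with two actions. This is a log-concave density $g$ on an interval. It is a product of at most four affine functions with positive integer exponents $e_i$. Its mode $z^*$ is an endpoint or a root of a polynomial of degree at most three.

On one side of the mode, of length $\ell$, write $g(z^*\pm t)/g(z^*)=\prod_i(1+a_it)^{e_i}$. Put

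$$A=-\sum_ie_ia_i\ge0,\qquad B=\Big(\sum_ie_ia_i^2\Big)^{1/2},\qquad r=\min\{\ell,1/(A+B)\}.$$

The inequality $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$ shows that the ratio is at least $e^{-1/2}$ on $[0,r/2]$. If $r<\ell$, the inequality $\ln(1+z)\le z-z^2/4$ for $-1<z\le1$ shows that it is at most $e^{-1/4}$ at $r$. By log-concavity, it is at most $e^{-t/(4r)}$ beyond $r$. This gives an envelope of area at most $5r$, so rejection sampling takes constant expected time. ∎

**Proof of Corollary 4.** Take $\theta=0$. Let $N(u,x)$ count the tokens sent from $x$ to $u$, and $N_0(x)$ those discarded at $x$. Then $\sum_xN_0(x)=n$.

Integrate $q_\mu(y)\prod_x\nu(x)^{w(x)}$ over $\pi$ and sum over $y$. The Dirichlet integral at $x$ equals $\prod_aN(x,a)!/M(x)!$, and its denominator cancels the numerator of the multinomial coefficient. Hence

$$n!\operatorname{vol}K=\sum_y\Big(n!\prod_x\frac{\mu_0(x)^{N_0(x)}}{N_0(x)!}\Big)\prod_u\Big(N(u)!\prod_x\frac{P(x|u)^{N(u,x)}}{N(u,x)!}\Big).$$

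The terms with given totals $N(u)$ sum to $\Pr(E_N)$. ∎

**Proof of Lemma 5.** We bound the Fisher information $I$ of $q_\mu$ in a direction $v$ parallel to $K$ with $\|v\|_\mu=1$. A prime denotes the derivative in this direction. The conditional scores of successive draws have mean zero, so their expected variances add.

We have $|(\ln\nu(x))'|\le1$. Since $Q\ge0$ is fixed by earlier draws, also $|(\ln c(x))'|\le2$. The beta variable satisfies

$$\mathbb E\frac{1-\xi}{\xi}=\frac1L,\qquad\mathbb E\frac{\xi}{1-\xi}=\frac j2,\qquad\operatorname{Var}\frac\xi{1-\xi}=\frac{j(j+2)}4 .$$

The three kinds of draws contribute as follows.

- *A token move.* Its score is the centered value of $v(u)/\mu(u)$, read as zero for a discard. Its variance is at most one.
- *A value $V(x)$.* By (3), its score is $(j-2\xi/(1-\xi))(\ln c)'$. Its variance is at most $4j(j+2)$.
- *A count $k(x)$.* Its mean $r=\nu(V-c)$ satisfies $|r'|\le r+2\nu c$. Its information is $r'^2/r\le2r+8(\nu c)^2/r$. Averaging over $\xi$ gives at most $(2/L+4j)\nu c$.

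Let $C=\mathbb E\sum_x\nu(x)c(x)$. Each backward step inflates expected values by the factor $1+1/L$. Hence $\mathbb Ec(x)\le eV^\pi(x)$, where $V^\pi$ is the true cost-to-go. Also $\sum_x\nu(x)V^\pi(x)\le L\langle\theta,\mu\rangle$, since each cost on a trajectory is counted at most $L$ times. Thus $C\le eL\langle\theta,\mu\rangle$.

The expected number of tokens is $n+C/L$, and each moves at most $L$ times. Therefore

$$I\le Ln+C+4j(j+2)|\mathcal X|+(2/L+4j)C\le100L^2(d+\langle\theta,\mu\rangle).$$

If $\theta=0$, only the term $Ln$ is present.

By (3), $\sqrt{q_{\mu_t}(y)}$ is Lipschitz in $t$ for each $y$. Its derivative has $L^2$ norm equal to half the square root of the Fisher information. Now apply Minkowski's inequality and $\mathrm{TV}(q,\tilde q)\le\|\sqrt q-\sqrt{\tilde q}\|_2$. ∎

The next proof uses two published results.

**(F1)** (Lovász & Vempala, 2007.) For points in the order $a,\mu,\mu',b$ on a chord $[a,b]$ of a convex body $G$, let

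$$d_G(\mu,\mu')=\frac{|\mu-\mu'|\,|a-b|}{|a-\mu|\,|\mu'-b|}.$$

Every log-concave probability $p$ on $G$ and every measurable partition $S_1,S_2,S_3$ of $G$ satisfy $p(S_3)\ge d_G(S_1,S_2)\,p(S_1)\,p(S_2)$.

If $G\subset K$, then nonnegativity of $a$ and $b$ gives

$$\|\mu'-\mu\|_{\mu_t}\le\frac{|\mu-\mu'|}{\min\{|a-\mu|,|\mu'-b|\}}\le d_G(\mu,\mu')\qquad(0\le t\le1). \tag{4}$$

**(F2)** (Lovász & Simonovits, 1993.) Consider a lazy reversible chain with atomless stationary law $p$. Suppose that every set $A$ with $\alpha<p(A)\le1/2$ has stationary outflow at least $\Phi(p(A)-\alpha)$. After $i$ steps from $\sigma$, the total variation distance to $p$ is at most $H_\alpha+(H_\alpha/\alpha)(1-\Phi^2/2)^i$, where $H_\alpha=\sup_{p(A)\le\alpha}|\sigma(A)-p(A)|$.

**Proof of Theorem 6.** Write $p=p_\theta$ and $\alpha=\varepsilon^2/(4W)$. Cauchy–Schwarz gives $H_\alpha\le\varepsilon/2$.

Shrinking $K$ by one half about a minimizer of $\theta$ shows that $\mathbb E_pe^{\langle\theta,\mu\rangle/2}\le2^n$. So the convex set

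$$G=\{\mu\in K:\langle\theta,\mu\rangle\le2n+2\ln(1/\alpha)\}$$

has probability at least $1-\alpha$. Let $J$ be the maximum of $J(\mu)$ on $G$. It is $O(L^2(d+\Lambda))$, and it is $Ln$ if $\theta=0$.

Fix $A$ with $p(A)\le1/2$ and $a=p(A)-\alpha>0$. Let $S_1\subset A\cap G$ and $S_2\subset G\setminus A$ consist of the points of $K^\circ$ from which a non-lazy sweep crosses between $A$ and $A^c$ with probability less than $1/4$. Let $S_3$ be the rest of $G$. By reversibility,

$$\text{the outflow of }A\text{ under the lazy chain is at least }p(S_3)/16. \tag{5}$$

If $\mu\in S_1$ and $\mu'\in S_2$, then $\mathrm{TV}(q_\mu,q_{\mu'})>1/2$, because the new policy depends only on $y$. Lemma 5 and (4) give $d_G(S_1,S_2)\ge J^{-1/2}$.

If $p(S_1)<a/2$, then $p(S_3)\ge a/2$. If $p(S_2)<1/8$, then $p(S_3)\ge1/8$. Otherwise (F1) gives $p(S_3)\ge a/(16\sqrt J)$. Thus (F2) applies with $\Phi=1/(256\sqrt J)$, and $O(J\Lambda)$ sweeps suffice. ∎

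### A.3. Proofs for Section 4

We use the following case of Theorem 1.2 of Klartag (2017).

**(F3)** If $S$ is a measurable subset of $K$ with $0<p_0(S)<1$, then $p_0$ is a mixture of probability measures, called needles. Each has a log-concave density on a segment and gives $S$ the mass $p_0(S)$.

**Proof of Lemma 7.** Let $m$ be the centroid of $K$, and define $\rho$ as in Lemma 2. For a large universal constant $C$, put

$$a=e^{-\lambda},\quad\kappa=C\ln(2d),\quad\lambda'=2\lambda+\kappa,\quad h=\frac{\kappa}{L\lambda},\quad J=L\Big(\frac{3\kappa n}{\lambda}+2\lambda'\Big).$$

Define two exceptional sets:

$$B=\Big\{\sum_xw(x)\ln(1+h\rho(x))>hLn+\lambda'\Big\},\qquad B'=\{\mu(u)>\kappa m(u)\text{ for some }u\}.$$

Lemma 2 gives $p_0(B)\le e^{-\lambda'}$. Each coordinate is nonnegative and log-concave, so it has an exponential tail on the scale of its mean. For large $C$ we therefore have $p_0(B')\le1/64$. Since $L,n\le d$, we can also ensure

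$$5e^{-\lambda'}\le a/(256\sqrt J). \tag{6}$$

*Step 1: moving towards a typical point.* Take $\mu\notin B$ and $\mu^*\notin B'$. Put $\mu_t=\mu+t(\mu^*-\mu)$, $\delta(u)=\mu^*(u)/\mu(u)-1$ and $D=\|\delta\|_\infty$.

The relative entropy between one token move under $\mu$ and under $\mu_t$ is $\ln(1+t\,\mathbb E\delta)-\mathbb E\ln(1+t\delta)$, where $\delta=0$ for a discard. If $tD\le1/2$, this is at most $t^2\mathbb E\delta^2$. By the chain rule,

$$\mathrm{KL}(q_\mu\|q_{\mu_t})\le t^2I,\qquad I=\sum_u\mathbb E_\mu[N(u)]\,\delta(u)^2\le LnD^2. \tag{7}$$

A token created at $x$ traces a trajectory prefix conditioned on reaching $x$. It passes through $u$ with probability $\mu(u)g(u,x)/\nu(x)$, where $g(u,x)$ is the probability that $\pi$ reaches $x$ after $u$. We have

$$|\delta(u)|\le1+\kappa\frac{m(u)}{\mu(u)},\qquad\sum_um(u)g(u,x)\le\rho(x)\nu(x).$$

So this token contributes to $I$ at most

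$$\min\{LD^2,\ LD+\kappa D\rho(x)\}\le LD+L(D+\lambda)^2\min\{1,h\rho(x)\}.$$

Sum over tokens, using $\min\{1,z\}\le2\ln(1+z)$, $\mu\notin B$ and $D\le(D+\lambda)^2/\lambda$. This gives

$$I\le J(D+\lambda)^2. \tag{8}$$

*Step 2: choosing points on a needle.* Apply (F3) to $S_1$. By Markov's inequality, needles of total weight at least $1/2$ give mass at most $1/16$ to $B'$ and at most $4e^{-\lambda'}$ to $B$. Fix such a needle. We claim that it gives $S_3$ mass at least $a/(256\sqrt J)$.

We may assume that this mass is below $1/4$. Then $S_1\cup S_3\cup B'$ has mass below $1/2$. Hence some $\mu^*\in S_2\setminus B'$ lies between the quartiles of the needle.

Orient the needle so that at least half of the mass of $S_1$ lies to the left of $\mu^*$. Choose $\mu\in S_1\setminus B$ on that side so that the part of $S_1\setminus B$ between $\mu$ and $\mu^*$ has mass at most $e^{-\lambda'}$. Let $F(t)$ be the mass to the left of $\mu_t$, and put $f=F(0)$. By (6), $f\ge a/4$.

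*Step 3: an interval free of $S_2$.* Set

$$\tau=\begin{cases}1/(2D\sqrt{Ln})&\text{if }f\ge1/16,\\[2pt] 1/(2\sqrt J(D+\lambda))&\text{if }f<1/16.\end{cases}$$

For $t\le\min\{\tau,1\}$, bounds (7) and (8) and Pinsker's inequality give $\mathrm{TV}(q_\mu,q_{\mu_t})<1/2$. So $\mu_t\notin S_2$, and in particular $\tau<1$. It follows that $S_3$ has mass at least $F(\tau)-f-5e^{-\lambda'}$.

The mass to the right of $\mu_\tau$ is at least $1/4$. Applying (F1) on the needle, together with (4), yields

$$F(\tau)-f\ge\tau Df/4 .$$

If $f\ge1/16$, this is at least $1/(128\sqrt{Ln})\ge a/(128\sqrt J)$, since $J\ge Ln/\lambda$ and $a\sqrt\lambda\le1$.

If $f<1/16$, we also use that $F$ is log-concave and $F(1)\ge1/4$. This gives

$$F(\tau)-f\ge\tau f\ln\frac1{4f}\ge\frac{\tau a\lambda}4,$$

because $f\ln(1/(4f))$ increases on $(0,1/16]$. Averaging the two bounds gives $F(\tau)-f\ge\tau a(D+\lambda)/32=a/(64\sqrt J)$.

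In both cases (6) proves the claim. Averaging over needles gives $p_0(S_3)\ge a/(512\sqrt J)$, and $J=O(\kappa L(n/\lambda+\lambda))$. ∎

**Proof of Theorem 8.** We use a truncated form of the spectral profile argument of Goel et al. (2006). Norms are taken in $L^2(p_0)$, and $\mathcal E$ is the Dirichlet form of the lazy chain.

Cap the initial density ratio at $H=W/\varepsilon$. This loses mass at most $\varepsilon/4$, since $(z-H)_+\le z^2/(4H)$. Every later iterate $f$ of the capped ratio satisfies $0\le f\le H$ and $\int f\,dp_0\le1$.

Suppose $U=\|f\|^2\ge64$, and put $g=(f-U/4)_+$. Then $\|g\|^2\ge U/2$, and the support of $g$ has mass at most $4/U$. In the identity $\|g\|^2=\int_0^{H^2}p_0(g^2>t)\,dt$, level sets of mass below $H^{-2}$ contribute at most one.

For any other level set $A$, form $S_1,S_2,S_3$ as in (5), with $G=K^\circ$. Either $p_0(S_3)\ge p_0(A)/2$, or Lemma 7 applies with $\ln(U/4)\le\lambda\le\ln(2H^2)$. So $A$ has outflow at least $\Phi\,p_0(A)$, where

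$$\Phi^{-2}=O\big(L\ln(2d)\,(n/\ln U+\Lambda)\big).$$

Integrating over levels and applying Cauchy–Schwarz gives $\Phi\|g\|^2/2\le\sqrt{2\mathcal E(g)}\,\|g\|$. Hence $\mathcal E(f)\ge\mathcal E(g)\ge\Phi^2U/16$.

A lazy reversible step reduces $\|f\|^2$ by at least $\mathcal E(f)$. So each sweep reduces $\ln U$ by

$$\Omega\Big(\frac{\min\{(\ln U)/n,\ 1/\Lambda\}}{L\ln(2d)}\Big).$$

Initially $\ln U\le\Lambda$. Thus $U<64$ after $O(L\ln(2d)(n\ln(2+\Lambda)+\Lambda^2))$ sweeps. The normalized iterate is then $O(1)$-warm, and Theorem 6 finishes the proof. ∎

**Proof of Theorem 9.** Let $p^b$ be the law of the policy of a uniform point of $K(b)$, and let $Z(b)=\operatorname{vol}K(b)$. Rescaling $b$ does not change $p^b$, so Theorem 8 applies to it.

*Consecutive phases.* Suppose $|b'-b|\le hb$ coordinatewise, with $h\le1/2$. Then $(\nu^\pi_b)^2/\nu^\pi_{b'}\le\nu^\pi_{2b-b'}/(1-h^2)$, and Lemma 1 gives

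$$\int\frac{(p^b)^2}{p^{b'}}\le(1-h^2)^{-n}\,\frac{Z(2b-b')Z(b')}{Z(b)^2}\le(1-h^2)^{-n}.$$

The last step is the Brunn–Minkowski inequality, since $\frac12K(2b-b')+\frac12K(b')\subset K(b)$. Take $h=n^{-1/4}/2$. Then $\ln W\le\sqrt n$, so a phase needs $\tilde O(Ln)$ sweeps.

*The first source.* Let $\bar\nu$ be the state masses of the uniform policy. Let $l(x)\le L$ be the largest number of states on a path ending at $x$. With $\Gamma=d^{L+2}$, set

$$b_i(x)=\mu_0(x)+(1-h)^i\,\Gamma^{l(x)}\bar\nu(x).$$

Any path is at most $d^L$ times likelier under $\pi$ than under the uniform policy. Hence the source $\mu_0$, and the added source at each earlier state, each contribute at most $d^L\Gamma^{l(x)-1}\bar\nu(x)$ to the mass of $x$. For every $\pi$,

$$1\le\frac{\nu^\pi_{b_0}(x)}{\Gamma^{l(x)}\bar\nu(x)}\le1+\frac1d .$$

Independent uniform action distributions are therefore $e$-warm for $p^{b_0}$.

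*The last source.* After $\tilde O(L^2n^{1/4})$ phases, $\mu_0\le b_i\le\mu_0+\gamma\bar\nu$ with $\gamma=\varepsilon/(2Ln)$. Lemmas 1 and 2 give $p^{\mu_0}\le(1+\gamma L)^np^{b_i}$, so these two laws are within $\varepsilon/2$.

Total variation errors add across phases. Dividing the remaining tolerance among them proves the first claim.

*Adding costs.* We follow Kalai & Vempala (2006). Let $\zeta(a)=\int_Ke^{-a\langle\theta,\mu\rangle}d\mu$. By Prékopa's theorem, $a^n\zeta(a)=\int_{aK}e^{-\langle\theta,\mu\rangle}d\mu$ is log-concave in $a$. For $0\le h\le1/(2\sqrt n)$,

$$\int\frac{p_{a\theta}^2}{p_{(1+h)a\theta}}=\frac{\zeta((1-h)a)\,\zeta((1+h)a)}{\zeta(a)^2}\le(1-h^2)^{-n}\le\frac43 .$$

The uniform law is $e$-warm for $p_{a\theta}$ when $a=1/\max\{1,\max_K\langle\theta,\mu\rangle\}$. Thus $\tilde O(\sqrt n)$ phases reach $a=1$. After the reduction to two actions, Theorem 6 bounds each phase by $\tilde O(L^2d)$ sweeps. ∎

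### A.4. Proofs for Section 5

**Proof of Theorem 10.** We first analyze the ideal process, in which each $\mu_t$ is drawn afresh from (2).

*Moments.* Let $p\propto\prod_u\mu(u)\,e^{-\langle\theta,\mu\rangle}$ have mean $m$, where $\theta$ is arbitrary. A nonnegative log-concave variable satisfies $\mathbb EZ^2\le2(\mathbb EZ)^2$. Unless $\mu(u)$ is constant, its density is $zg(z)$ with $g$ log-concave. Applying the same inequality to the normalization of $g$ gives

$$\mathbb E_p[1/\mu(u)]\le2/m(u). \tag{9}$$

For a density $e^{-\varphi}$ on a convex set with $\nabla^2\varphi\succ0$, the inequality of Brascamp & Lieb (1976) states that $\operatorname{Var}f\le\mathbb E[\nabla f^\top(\nabla^2\varphi)^{-1}\nabla f]$. Here the Hessian is the form $\sum_uv(u)^2/\mu(u)^2$, restricted to directions $v$ parallel to $K$. So for every $a\in\mathbb R^{\mathcal U}$,

$$\operatorname{Var}_p\langle a,\mu\rangle\le\sum_ua(u)^2\,\mathbb E_p\mu(u)^2\le2\sum_ua(u)^2m(u)^2. \tag{10}$$

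*One update.* We use exponential family duality, as in Bubeck & Eldan (2015). The Legendre transform $\Psi$ of the log-partition function is smooth on $K^\circ$. Its Hessian is the inverse covariance, and $\mathrm{KL}(p_{t+1}\|p_t)$ is the Bregman divergence $D_\Psi(m_{t+1},m_t)$ of the means.

By (10), the Hessian of $\Psi$ at each $m\in K^\circ$ dominates that of $-\frac12\sum_u\ln m(u)$. Write $z_u=m_{t+1}(u)/m_t(u)$ and $g_u=\eta\hat\ell_t(u)m_t(u)\ge0$. Then

$$\begin{aligned}\eta\langle\hat\ell_t,m_t\rangle+\ln\mathbb E_{p_t}e^{-\eta\langle\hat\ell_t,\mu\rangle}&=\eta\langle\hat\ell_t,m_t-m_{t+1}\rangle-\mathrm{KL}(p_{t+1}\|p_t)\\&\le\sum_u\Big(g_u(1-z_u)-\tfrac12(z_u-1-\ln z_u)\Big)\le\sum_ug_u^2 .\end{aligned} \tag{11}$$

In the last step, terms with $z_u\ge1$ are nonpositive. For the others, $z-1-\ln z\ge(1-z)^2/2$.

The estimates are conditionally unbiased, and rounding multiplies their second moments by at most $9/8$. By (9),

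$$\mathbb E[\hat\ell_t(u)^2\mid\text{past}]\le\frac9{4m_t(u)} .$$

Since $\sum_um_t(u)\le L$, the right side of (11) has expectation at most $\frac94\eta^2L$.

*The comparator.* For an optimal $\mu^*$, let $\sigma$ be the law of $(1-1/T)\mu^*+X/T$, where $X\sim p_1$. The change of variables contributes a factor $T^n$ to $\sigma/p_1$, and the product in (2) contributes at most $T^d$. Hence $\mathrm{KL}(\sigma\|p_1)\le2d\ln T$. The mean total cost under $\sigma$ exceeds that of $\mu^*$ by at most $L$.

Sum (11) over $t$ and use $-\ln\mathbb E_{p_1}e^{-f}\le\mathbb E_\sigma f+\mathrm{KL}(\sigma\|p_1)$. The ideal process has regret at most

$$\frac{2d\ln T}\eta+\frac94\eta LT+L\le5\sqrt{dLT\ln T}+L .$$

*Implementation.* The chain runs on the MDP with doubled actions, reduced to two actions per state. The density ratios below are unchanged by this lifting. Put $\varepsilon=1/(4T^2)$, and let the *record* $Y_t$ consist of the trajectory and its rounded weights.

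Suppose that, given the earlier records, the state of the chain has exactly its target law. By (9) and Markov's inequality, with probability at least $1-\varepsilon$ every ratio $\mu_t(u)/m_t(u)$ lies in $[\varepsilon/(3d),3d/\varepsilon]$. On this event $Y_t$ belongs to a set $\mathcal Y$, determined by the past, with $\ln|\mathcal Y|=\tilde O(L)$. Records in $\mathcal Y$ of probability below $\varepsilon/|\mathcal Y|$ have total probability at most $\varepsilon$.

Given any other record in $\mathcal Y$, the state has density at most $|\mathcal Y|/\varepsilon$ relative to $p_t$. The next target is determined by the record. Since $\omega_t(u)\le2/\mu_t(u)$, on the support of the conditional law we have

$$p_t(\mu)/p_{t+1}(\mu)\le e^{\eta\langle\hat\ell_t,\mu\rangle}\le e^{2L}.$$

The state is therefore $W$-warm for the next target, with $\ln W=\tilde O(L)$. By Theorem 6 and $L\le d$, it comes within $\varepsilon$ of that target after $\tilde O(L^3d)$ sweeps.

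So the record and the next state are jointly within $3\varepsilon$ of their ideal law. By induction, the whole sequence of records is within $(3T+1)\varepsilon\le1/T$ of the ideal sequence. The total cost lies in $[0,LT]$, so the regret increases by at most $L$. ∎
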